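\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{Minimax unbiased estimation with a fixed sample size and unequal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of a finite-population total from exactly $n$ units when the outcomes obey known bounds of unequal widths. We optimize over all designs and all design-unbiased estimators, linear or not. Provided that no width is too large a share of the total, we construct a design under which an explicit ratio estimator is unbiased, and we compute its risk exactly. For outcomes in an infinite-dimensional Hilbert space, this strategy is exactly minimax in finite samples. For real outcomes it is minimax to second order. This determines the price of fixing the sample size, which is an explicit fraction, at most one quarter, of an observation. The Horvitz--Thompson estimator generally fails to attain these values. We also obtain an exact finite-sample solution for real outcomes when risk is measured relative to sampling with replacement with unequal probabilities. The resulting strategy uniformly improves on that of Rao, Hartley and Cochran.
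\end{abstract}

\section{Introduction}

A statistician may observe $n$ of the values $y_1,\dots,y_N$ and wishes to estimate their total $T(y)$. A strategy consists of a random rule for choosing the $n$ units, together with an estimator. We ask which unbiased strategy has the smallest maximum risk when the units are known in advance to differ in scale.

When the prior information is symmetric in the units, simple random sampling is optimal, and exact solutions were found by \citet{Aggarwal1959}, \citet{BickelLehmann1981} and \citet{HodgesLehmann1982}. Much less is known without symmetry. \citet{ScottSmith1975} gave a minimax property of sampling with probability proportional to size for a prescribed estimator. \citet{ChengLi1983} proved exact results for $n=1$ and showed that the strategy of \citet{RHC1962} is approximately minimax for larger $n$. \citet{Stenger1989} developed a first-order asymptotic theory. \citet{GablerStenger2000} found exact linear solutions for quadratic parameter spaces that are not too far from symmetric.

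\citet{AronowLopatto2026}, extending \citet{Gabler1990}, solved the problem for unequal bounds when only the \emph{expected} sample size is limited to $n$. Independent sampling with a differenced Horvitz--Thompson estimator attains their minimax value $V_n$. They also proved that attaining it requires pairwise independent inclusions, which a fixed sample size rules out. Priority sampling has a fixed size and uncorrelated weights \citep{DLT2007}, and by the theorem of \citet{Szegedy2006} its maximum risk is at most $V_{n-1}$. These results place the fixed-size minimax risk between $V_n$ and $V_{n-1}$, but they identify neither its value nor an optimal strategy. Related minimax problems for randomized experiments are treated by \citet{Hull2026}, \citet{Sudijono2026} and \citet{KarwaAiroldi2026}.

We give three results on the fixed-size problem. Theorem~\ref{thm:exact} constructs an unbiased ratio strategy and shows that it is exactly minimax for bounded outcomes of unrestricted dimension. Theorem~\ref{thm:price} shows that the same strategy is minimax for real outcomes up to $o(V_{n-1}-V_n)$, and so locates the minimax risk within the interval above. Theorem~\ref{thm:relative} gives an exact solution for real outcomes under the unequal-size version of Aggarwal's criterion. We know of no earlier exact solution over all fixed-size designs and all unbiased estimators that allows $n\ge2$ and arbitrarily large ratios between the scales of the units.

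The proofs borrow several ideas. Choosing the design to make a ratio estimator unbiased goes back to \citet{Midzuno1952}. Pairing a ratio-type estimator with prescribed second moments in a minimax problem follows \citet{GablerStenger2000}. We realize those moments by adapting the matching device that \citet{Montgomery2019} used for fractional clique decompositions. The Gaussian prior in Theorem~\ref{thm:exact} comes from semidefinite rounding \citep{BOV2010}; \citet{CVV2020} applied such rounding to linear estimators under a given design. The lower bound in Theorem~\ref{thm:price} extends the projection argument of Aronow and Lopatto to dependent signs, in the manner of the van Trees inequality \citep{GillLevit1995}.

\section{Setup and notation}

Fix integers $2\le n<N$. The outcomes lie in a real separable Hilbert space of dimension $k\in\{1,2,\dots,\infty\}$. For known centers $m_i$ and radii $r_i>0$, let
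\[
\Theta=\{y:\|y_i-m_i\|\le r_i\text{ for all }i\}.
\]
For $k=1$ this is the rectangle of \citet{AronowLopatto2026}. Larger $k$ describes a survey that records many variables, or a curve, for each unit.

A design $p$ is a distribution on the $n$-element subsets of $\{1,\dots,N\}$, and $S\sim p$ is the sample. An estimator $\delta=(\delta_s)$ assigns to each sample $s$ a measurable function of $y_s=(y_i)_{i\in s}$. It is unbiased if $\E_p\delta_S(y_S)=T(y)$ throughout $\Theta$. Write
\[
R(\delta,p;y)=\E_p\|\delta_S(y_S)-T(y)\|^2,\qquad
M_{n,k}=\inf_{p,\delta}\sup_{y\in\Theta}R(\delta,p;y),
\]
where the infimum runs over all designs and all unbiased estimators. Restricting the outcomes to a subspace and projecting the estimator onto it shows that $M_{n,k}$ is nondecreasing in $k$.

For $\xi\in\R^N$, put
\[
B=I-\frac{\one\one^\top}{n},\qquad
\Psi(\xi)=-\xi^\top B\xi=\frac1n\Big(\sum_i\xi_i\Big)^2-\sum_i\xi_i^2 .
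\]
Let $c=n/\sum_ir_i$ and $\pi_i^*=cr_i$. When all $\pi_i^*\le1$, Theorem~3 of \citet{AronowLopatto2026} states that the unbiased minimax risk for $k=1$ under the constraint $\E|S|\le n$ is $V_n=\Psi(r)$. Hence $M_{n,k}\ge V_n$. Since $V_{n-1}-V_n=c^{-2}n/(n-1)$, we may regard $c^{-2}$ as the value of one observation.

For $\theta\in(0,1)^N$ with $\sum_i\theta_i=n$, define
\begin{equation}\label{e:defs}
g_i=1-\theta_i,\qquad \Lambda=\sum_i\theta_ig_i,\qquad
\sigma_i^2=1-\frac1n+\frac{g_i^2}{\Lambda},\qquad
x_i=\frac{n\,r_i/\sigma_i}{\sum_jr_j/\sigma_j}.
\end{equation}
Set $F(\theta)=\Psi(r_1/\sigma_1,\dots,r_N/\sigma_N)$ and $F_n=\sup_\theta F(\theta)$. Each $\theta$ gives a ratio estimator
\[
\widehat T_\theta=\sum_{i=1}^Nm_i+\frac{\sum_{i=1}^Nx_ig_i}{\sum_{i\in S}g_i}\sum_{i\in S}\frac{y_i-m_i}{x_i}.
\]
We will choose $\theta$ so that, for some $t>0$,
\begin{equation}\label{e:fixed}
x_i(1-x_i)=t\,\sigma_i^2\,\theta_i/g_i\qquad\text{for all }i.
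\end{equation}

\section{Main results}

Our first theorem identifies the minimax value and a strategy that attains it. All proofs are in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:exact}
For all radii, $M_{n,k}\ge\frac{k}{k+1}F_n$ when $k<\infty$, and $M_{n,\infty}\ge F_n$.

Further, for each $\eta\in(0,1)$ there is an $n_0(\eta)$ with the following property. Suppose that either
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\max_i\pi_i^*\le1/8$, or
\item $\max_i\pi_i^*\le1-\eta$ and $n\ge n_0(\eta)$.
\end{enumerate}
Then \eqref{e:fixed} has a solution with $F(\theta)=F_n$, and there is a design $p$, not depending on $k$, under which $\widehat T_\theta$ is unbiased. With $z_i=(y_i-m_i)/x_i$, its risk satisfies
\begin{equation}\label{e:risk}
R(\widehat T_\theta,p;y)=t\bigg(\sum_i\frac{\theta_i}{g_i}\|z_i\|^2-\frac1\Lambda\Big\|\sum_i\theta_iz_i\Big\|^2\bigg)\le F_n
\qquad\text{for all }y\in\Theta.
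\end{equation}
In particular $M_{n,\infty}=F_n$, and this strategy attains it.
\end{theorem}

Neither condition places an upper bound on $N$ or a lower bound on any radius. For real outcomes the factor $k/(k+1)$ is far too crude, and the second theorem replaces it. When all $\pi_i^*<1$, let $v_i=\pi_i^*(1-\pi_i^*)$ and $d=\sum_iv_i$, and define $t_0>0$ and $\kappa$ by
\[
\sum_i\frac{v_i}{v_i+t_0}=n,\qquad
\kappa=\frac dn-t_0=\frac1n\sum_i\frac{v_i^2}{v_i+t_0}.
\]
The last expression is a weighted average of the $v_i$, so $0<\kappa\le1/4$.

\begin{theorem}\label{thm:price}
Fix $\eta\in(0,1)$. As $n\to\infty$, uniformly over $N$, over $k\ge1$, and over all radii with $\max_i\pi_i^*\le1-\eta$,
\[
M_{n,k}=V_n+\frac{\kappa+o(1)}{c^2},\qquad F_n=V_n+\frac{\kappa+O(1/n)}{c^2}.
\]
\end{theorem}

The third theorem concerns real outcomes that are expected to be roughly proportional to known sizes $w_i>0$, where $\sum_iw_i=1$. The departure from proportionality is measured by
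\[
H(y)=\sum_iw_i\Big(\frac{y_i}{w_i}-T(y)\Big)^2.
\]
The usual estimator based on $n$ draws with replacement with probabilities $w_i$ has variance $H(y)/n$.

\begin{theorem}\label{thm:relative}
Suppose that $n\max_iw_i\le1/8$, and let $\lambda>0$ solve $\sum_iw_i/(w_i+\lambda)=n$. The least $\rho$ for which some design and some estimator that is unbiased on $\R^N$ satisfy $R(\delta,p;y)\le\rho H(y)$ for all $y\in\R^N$ is
\[
\rho_n=\frac{n\lambda}{n\lambda+n-1}.
\]
There is a design under which the estimator
\[
\frac{\sum_{i\in S}(1+\lambda/w_i)\,y_i}{\sum_{i\in S}(w_i+\lambda)}
\]
is unbiased and has variance exactly $\rho_nH(y)$ for every $y$.
\end{theorem}

Jensen's inequality gives $\lambda\le(N-n)/(nN)$, and hence $\rho_n\le(N-n)/(n(N-1))$, with equality only for equal sizes. The variance of the Rao--Hartley--Cochran strategy is at least this last multiple of $H(y)$. For unequal sizes, it is therefore improved at every $y$ with $H(y)>0$.

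Two further results show that the ratio form is needed. Call an estimator \emph{weighted} if it equals $\sum_im_i+\sum_{i\in S}\omega_i(S)(y_i-m_i)$ for real weights $\omega_i(S)$. The midpoint-differenced Horvitz--Thompson estimator $\widehat T$ has $\omega_i(S)=1/\bbP_p(i\in S)$.

\begin{proposition}\label{p:unique}
Assume \textup{(A)} or \textup{(B)}, and let $k\ge N$. Every unbiased weighted strategy with maximum risk at most $F_n$ agrees with $\widehat T_\theta$ on all samples of positive probability and has the risk function \eqref{e:risk}. Under \textup{(A)}, if the radii are not all equal, then $\sup_yR(\widehat T,p;y)>F_n$ for every design with positive inclusion probabilities.
\end{proposition}

\begin{proposition}\label{p:ht}
In the setting of Theorem~\ref{thm:price}, let $k=1$ and $\bar v=\sum_iv_i^2/d$. Uniformly over designs with inclusion probabilities $\pi_i^*$,
\[
\sup_{y\in\Theta}R(\widehat T,p;y)\ge V_n+\frac{\bar v-o(1)}{c^2}.
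\]
Moreover, $\bar v>\kappa$ unless all the $v_i$ are equal.
\end{proposition}

For example, suppose that $n$ units have $\pi_i^*=1/2$ and the other $\pi_i^*$ tend uniformly to zero. Then $\bar v\to1/12\approx0.083$, while $\kappa\to(2-\sqrt3)/4\approx0.067$.

\section{Discussion}

Fixing the sample size costs very little, but it changes the optimal estimator. A fixed size removes one direction of variation from the inclusion indicators. The worst population avoids that direction and exposes the slightly larger variance left in the others. Horvitz--Thompson weights leave no choice about which direction is removed. A common random factor in the weights allows a choice, and \eqref{e:fixed} makes the best one. The design is obtained by thinning a preliminary sample, and once $\theta$ has been computed it can be drawn exactly by rejection sampling.

For the real rectangle we determine the minimax risk to second order, and not exactly. An exact formula would face an arithmetic obstacle. With a single draw, unbiasedness forces the estimator to be $\widehat T$ plus a mean-zero term that depends only on the label. Averaging the risk over opposite vertices then gives the minimax value
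\[
\Big(\sum_ir_i\Big)^2-\min_{\varepsilon\in\{-1,1\}^N}\Big(\sum_ir_i\varepsilon_i\Big)^2,
\]
whose evaluation contains the partition problem. Our attainment results also exclude units that would be sampled with certainty or near certainty. Biased estimators and outcome-dependent designs are not considered.

\section{Proofs}\label{s:proofs}

We take $m_i=0$ throughout. All the lower bounds reduce to one inequality. Let $A$ be a random vector with mean $\xi$ and at most $n$ nonzero coordinates. By Cauchy--Schwarz, $A^\top BA\ge0$. Hence, for any $\Sigma\succeq B$,
\begin{equation}\label{e:key}
\E\big[(A-\xi)^\top\Sigma(A-\xi)\big]\ge\E[A^\top BA]-\xi^\top B\xi\ge\Psi(\xi).
\end{equation}
We mainly use $\Sigma_\theta=B+gg^\top/\Lambda$, whose diagonal entries are $\sigma_i^2$. Put
\begin{equation}\label{e:eb}
e=\frac{\theta}{\|\theta\|},\qquad
b=\frac1{\sqrt n}\Big(\frac{\|\theta\|}{\sqrt\Lambda}\,g-\sqrt\Lambda\,e\Big).
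\end{equation}
Then $e\cdot b=0$. Because $\Lambda+\|\theta\|^2=n$, the pair $(\one/\sqrt n,b)$ is an orthogonal transformation of the pair $(g/\sqrt\Lambda,e)$. Therefore
\begin{equation}\label{e:sigma}
\Sigma_\theta=I-ee^\top+bb^\top .
\end{equation}
This matrix is positive semidefinite, and its kernel is spanned by $\theta$.

The first lemma carries \eqref{e:key} over to nonlinear estimators.

\begin{lemma}\label{l:gauss}
Let $\Sigma\succeq B$ be positive definite. Let $\Gamma_1,\dots,\Gamma_N$ be centered jointly Gaussian vectors in $\R^k$ with $\E\Gamma_i\Gamma_j^\top=\Sigma_{ij}I_k$. For each sample $s$, let $f_s$ be a square-integrable $\R^k$-valued function of $(\Gamma_i)_{i\in s}$, and set $f=\sum_sp(s)f_s$. If $\sum_i\xi_i\Gamma_i$ is the $L^2$ projection of $f$ onto the real span of the $\Gamma_i$, then
\[
\sum_sp(s)\,\E\|f_s-f\|^2\ge k\Psi(\xi).
\]
\end{lemma}

\begin{proof}
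Each $\Gamma_j$ is a real linear combination of $(\Gamma_i)_{i\in s}$ plus a centered vector independent of them. So the projection of $f_s$ has the form $\sum_{i\in s}A_i(s)\Gamma_i$. Set $A_i(s)=0$ for $i\notin s$. The $\Gamma_i$ are linearly independent in $L^2$, so $\E_pA(S)=\xi$. Projection does not increase norms, and hence $\E\|f_s-f\|^2\ge k(A(s)-\xi)^\top\Sigma(A(s)-\xi)$. Now apply \eqref{e:key}.
\end{proof}

The upper bounds need three lemmas. Call a symmetric array $(Q_{ij})_{i\ne j}$ \emph{realizable} if there is a nonnegative measure $\mu$ on the $n$-element sets with $\mu\{s:i,j\in s\}=Q_{ij}$ for all $i\ne j$. The total mass of $\mu$ is unrestricted.

\begin{lemma}\label{l:ratio}
Let $x$ and $g$ be positive vectors, let $C$ be symmetric with $Cg=0$, and put $Q=xx^\top+C$. Suppose that $\sum_jQ_{ij}=nQ_{ii}$ for all $i$ and that the off-diagonal part of $Q$ is realizable. Then there is a design under which
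\[
A=\frac{x\cdot g}{g\cdot\one_S}\,\one_S
\]
has mean $x$ and covariance $C$. Here $\one_S$ is the indicator vector of $S$.
\end{lemma}

\begin{proof}
Let $\mu$ realize $Q$. Then $\mu\{s:i\in s\}=\sum_{j\ne i}Q_{ij}/(n-1)=Q_{ii}$, so $\sum_s\mu(s)\one_s\one_s^\top=Q$. Define
\[
p(s)=\mu(s)\Big(\frac{g\cdot\one_s}{x\cdot g}\Big)^2 .
\]
Since $Qg=(x\cdot g)x$, we obtain $\sum_sp(s)=1$, $\E_pA=Qg/(x\cdot g)=x$, and $\E_pAA^\top=Q$.
\end{proof}

The next lemma turns an approximate realization by larger sets into an exact one.

\begin{lemma}\label{l:correct}
Let $\ell$ be even and $0<u\le1/2$. Assume that either $(1-u)\ell\ge n+4$, or $u=1/2$ and $\ell=2n+2$. Let $J$ be a random subset of $\{1,\dots,N\}$, and put $\nu_{ij}=\bbP(i,j\in J,\ |J|\ge\ell)$. If the $Q_{ij}$ and $\nu_{ij}$ are positive and
\[
\frac{\min_{i\ne j}Q_{ij}/\nu_{ij}}{\max_{i\ne j}Q_{ij}/\nu_{ij}}\ge1-\epsilon,
\qquad\text{where }\epsilon=\frac{u^2}{(1-u)^2(\ell-1)},
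\]
then $Q$ is realizable.
\end{lemma}

\begin{proof}
We first note that $j\ge1$ objects can be marked pairwise independently, each with probability $q$, so that at most $j^*=\min(j,\lceil(j-1)q\rceil+1)$ are marked. It suffices to mark a uniform subset of random size $X\le j^*$ with $\E X=jq$ and $\E X(X-1)=j(j-1)q^2$. Among laws with mean $jq$, the one on $\{0,j^*\}$ has at least this factorial moment. The one on the integers adjacent to $jq$ has at most this moment, by comparison with the binomial law. A mixture of the two has the required moments.

Rescale $Q$ so that $K_{ij}=Q_{ij}/\nu_{ij}\in[1-\epsilon,1]$. Draw $J$, and if $|J|\ge\ell$ proceed as follows.
\begin{enumerate}
\item Choose a uniform $\ell$-subset of $J$ and a uniform perfect matching on it. Keep each matching edge $\{i,j\}$ with probability $(1-K_{ij})/\epsilon$.
\item Mark the kept edges as above with $q=2u$. From each marked edge delete one endpoint, using independent fair coins.
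\item Independently, mark the units that lie in no kept edge as above with $q=u$, and delete the marked units.
\end{enumerate}
Let $J'$ be the set of survivors. At most $u\ell+4$ units are deleted. If $u=1/2$, at most $\ell/2+1$ are deleted, because the number of units in step~3 is even. So $|J'|\ge n$ in both cases.

Two units of the $\ell$-subset both survive with probability $(1-u)^2$, unless they form a kept edge, in which case the probability is $(1-u)^2-u^2$. Given that $i$ and $j$ lie in the $\ell$-subset, they therefore both survive with probability
\[
(1-u)^2-u^2\,\frac{1-K_{ij}}{(\ell-1)\epsilon}=(1-u)^2K_{ij}.
\]
Let $S$ be a uniform $n$-subset of $J'$, and set
\[
\mu(s)=\E\bigg[\binom{|J|}2\binom{|J'|}2;\ |J|\ge\ell,\ S=s\bigg].
\]
Then $\mu\{s:i,j\in s\}=\binom\ell2\binom n2(1-u)^2\nu_{ij}K_{ij}$, which is a fixed multiple of $Q_{ij}$.
\end{proof}

\begin{lemma}\label{l:realize}
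Let $x\in(0,1)^N$ satisfy $\sum_ix_i=n$, and let $\beta_i\ge0$. The array $Q_{ij}=x_ix_j(1-\beta_i\beta_j)$ is realizable in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $i$, $x_i\le1/7$ and $\beta_i^2\le(7/6)^3/n$. Also $\min_i\beta_i\ge(6/7)^2\max_i\beta_i$ and $\sum_ix_i\beta_i^2\le7/6$.
\item For some $L>1$ and all $i$, $x_i\le1-1/L$ and $1/L\le\sqrt n\,\beta_i\le L$. Also $\sum_i\beta_i^2x_i/(1-x_i)\le1+L/n$, and $n$ is sufficiently large in terms of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The array is positive, which settles the case $n=2$. Let $n\ge3$. Form $J$ by including the units independently with probabilities $q_i=7x_i(1-\beta_i^2)^{1/2}$, and take $\ell=2n+2$ and $u=1/2$.

Since $\beta_i^2\le5/9$, we have $(1-\beta_i^2)^{1/2}\ge1-0.6\beta_i^2$. Thus $\sum_iq_i\ge7n-4.9$, and $X=|J\setminus\{i,j\}|$ has mean at least $7(n-1)$. It follows that
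\[
\bbP(X\le2n-1)\le3^{2n-1}\,\E3^{-X}\le3^{2n-1}\exp\!\big(-\tfrac{14}3(n-1)\big)\le3\cdot11^{1-n}\le\frac{0.1}n .
\]
Next, $q_iq_j=49Q_{ij}(1-o_{ij}^2)^{1/2}$, where $o_{ij}=(\beta_i-\beta_j)/(1-\beta_i\beta_j)$. Suppose that $\beta_j\le\beta_i$. The quantity $o_{ij}$ decreases in $\beta_j$, and $\beta_j\ge(36/49)\beta_i$. Hence
\[
o_{ij}^2\le\frac{(13/49)^2(7/6)^3}{n\,(1-7/(6n))^2}\le\frac{0.3}n .
\]
Therefore $1-0.4/n\le\nu_{ij}/(49Q_{ij})\le1$. As $0.4/n\le1/(2n+1)$, Lemma~\ref{l:correct} applies.

(b) Constants in this part depend only on $L$. Put $\beta_i'=\beta_i-1/(L\sqrt n)$, so that $0\le\beta_i'\le(1-L^{-2})\beta_i$. Fix $a\in(0,1)$ so small that, for large $n$, the numbers $q_i=(1+a)x_i$ satisfy
\[
q_i\le1-a,\qquad \varsigma:=\sum_i\frac{(\beta_i')^2q_i}{1-q_i}\le1-a .
\]
Let $I_i$ be independent Bernoulli variables with means $q_i$, and set
\[
Y=\sum_i\frac{\beta_i'}{1-q_i}(I_i-q_i),\qquad \phi(y)=\exp\Big(-\frac{y^2}{2(1-\varsigma)}\Big).
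\]
The variance of $Y$ is $\varsigma$, and the third absolute moments of its summands add up to $O(n^{-1/2})$. For $Y_0\sim N(0,\varsigma)$ we have $\E\phi(Y_0+h)=(1-\varsigma)^{1/2}\exp(-h^2/2)$. Lindeberg's replacement argument therefore shows that $\Phi=\E\phi(Y)$ is bounded away from zero and that
\[
\E\phi'(Y)=O(n^{-1/2}),\qquad \E\phi''(Y)=-\Phi+O(n^{-1/2}).
\]
Let $\Phi_i$ and $\Phi_{ij}$ be the conditional means of $\phi(Y)$ given $I_i=1$ and given $I_i=I_j=1$. Each summand of $Y$ is $O(n^{-1/2})$, so Taylor's theorem gives
\begin{align*}
\Phi_i-\Phi&=\beta_i'\big(\E\phi'(Y)+O(n^{-1/2})\big)=O(1/n),\\
\Phi_{ij}-\Phi_i-\Phi_j+\Phi&=\beta_i'\beta_j'\big(\E\phi''(Y)+O(n^{-1/2})\big)=-\Phi\beta_i'\beta_j'+O(n^{-3/2}).
\end{align*}
Reweight the law of $\{i:I_i=1\}$ by $\phi(Y)/\Phi$. The pair $i,j$ is then included with probability $q_iq_j\Phi_{ij}/\Phi$. The difference $\beta_i\beta_j-\beta_i'\beta_j'$ is a function of $i$ plus the same function of $j$, each of size $O(1/n)$. So there are numbers $\chi_i=1+O(1/n)$ with
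\[
q_iq_j\Phi_{ij}/\Phi=(1+a)^2\chi_i\chi_j\,Q_{ij}\big(1+O(n^{-3/2})\big).
\]
Obtain $J$ by retaining each included unit $i$ independently with probability $\min_j\chi_j/\chi_i$.

Let $\ell$ be an even integer nearest to $(1+a/2)n$, and let $u=a/8$. Given $i,j\in J$, the remaining indicators have a bounded density with respect to independent indicators whose means sum to $(1+a)n-O(1)$. By Chernoff's bound, $\bbP(|J|<\ell\mid i,j\in J)$ is exponentially small in $n$. Thus $Q_{ij}/\nu_{ij}$ is constant up to a factor $1+O(n^{-3/2})$. The tolerance $\epsilon$ in Lemma~\ref{l:correct} has order $1/n$, so that lemma applies for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{The lower bound.} Let $k<\infty$, and take an unbiased strategy with finite maximum risk. Fix $\theta$ and $\epsilon>0$. Apply Lemma~\ref{l:gauss} with
\[
\Sigma=\Sigma_\theta+\epsilon I,\qquad y_i=r_i\Gamma_i/\|\Gamma_i\|,\qquad f_s=\delta_s(y_s).
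\]
By unbiasedness, $f=\sum_iy_i$. Let $\mu_k$ be the mean length of a standard Gaussian vector in $\R^k$. The projection of $y_i$ is $\xi_i\Gamma_i$, where
\[
\xi_i=\frac{r_i\,\E\|\Gamma_i\|}{\E\|\Gamma_i\|^2}=\frac{\mu_k\,r_i}{k(\sigma_i^2+\epsilon)^{1/2}} .
\]
Letting $\epsilon\to0$ shows that the maximum risk is at least $(\mu_k^2/k)F(\theta)$. Since $\mu_k\mu_{k+1}=k$ and $\mu_{k+1}^2\le k+1$, we have $\mu_k^2/k\ge k/(k+1)$. Monotonicity in $k$ gives the case $k=\infty$.

\emph{A solution of \eqref{e:fixed}.} Put $\bar\theta=\bar x=1/7$ under (A). Put $\bar\theta=1-\eta^2/4$ and $\bar x=1-\eta/2$ under (B). The set
\[
\mathcal C=\Big\{\theta\in[0,\bar\theta]^N:\sum_i\theta_i=n\Big\}
\]
is compact and convex, and it contains $\pi^*$. For $\theta\in\mathcal C$, define $\Lambda$, $\sigma$ and $x$ by \eqref{e:defs}. Then $n(1-\bar\theta)\le\Lambda\le n$, and we may assume $\Lambda\ge1$.

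We claim that $x_i\le\bar x$. Under (A), write $\Lambda\sigma_i^2=(1-1/n)\Lambda+g_i^2$. The first term is at least $6/7$ and the second lies in $[36/49,1]$. So $\sigma_i^2/\sigma_j^2\le7/6$, and $x_i\le(7/6)^{1/2}/8<1/7$. Under (B), $\sigma_i^2=1+O(1/n)$, which proves the claim for large $n$.

The function
\[
\psi(z)=\Big(1-\frac1n\Big)\frac z{1-z}+\frac{z(1-z)}\Lambda
\]
is an increasing bijection from $[0,1)$ to $[0,\infty)$, and $z(1-z)/\psi(z)$ is decreasing. There are unique $t>0$ and $\theta'\in(0,1)^N$ with
\[
t\psi(\theta_i')=x_i(1-x_i)\quad\text{for all }i,\qquad\sum_i\theta_i'=n,
\]
and they depend continuously on $\theta$. Since $\psi(z)\ge z/2$, summing over $i$ gives $t\le2$. Some index $j$ has $\theta_j'\le x_j$, so
\[
t\ge\frac{x_j(1-x_j)}{\psi(x_j)}\ge\frac{\bar x(1-\bar x)}{\psi(\bar x)}
=\Big(\frac{1-1/n}{(1-\bar x)^2}+\frac1\Lambda\Big)^{-1}.
\]
Under (A), this gives $t\ge(6/7)^2$ and $\psi(\theta_i')\le\psi(1/7)$. Under (B), it gives $t\ge\eta^2/5$, and so $\theta_i'/(1-\theta_i')\le2\psi(\theta_i')\le5/(2\eta^2)$. In both cases $\theta'\in\mathcal C$. By Brouwer's theorem, the map $\theta\mapsto\theta'$ has a fixed point. It solves \eqref{e:fixed}, because $\psi(\theta_i)=\sigma_i^2\theta_i/g_i$.

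\emph{The design.} At this fixed point, let
\[
C=t\big(\diag(\theta_i/g_i)-\theta\theta^\top/\Lambda\big),\qquad Q=xx^\top+C .
\]
Then $Cg=0$, and
\[
\sum_jQ_{ij}-nQ_{ii}=n\big(x_i(1-x_i)-t\psi(\theta_i)\big)=0 .
\]
For $i\ne j$ we have $Q_{ij}=x_ix_j(1-\beta_i\beta_j)$, where
\[
\beta_i=\sqrt{\frac t\Lambda}\,\frac{\theta_i}{x_i}=\frac{(1-x_i)g_i}{\sigma_i^2\sqrt{t\Lambda}} .
\]

We check the hypotheses of Lemma~\ref{l:realize}. Assume (A). Since $\sigma_i^2\ge1-2\theta_i/n\ge g_i$, we have $\beta_i^2\le1/(t\Lambda)\le(7/6)^3/n$. Each of $1-x_i$ and $\sigma_i^2/g_i=(1-1/n)/g_i+g_i/\Lambda$ varies with $i$ by a factor of at most $7/6$. Hence $\min_i\beta_i\ge(6/7)^2\max_i\beta_i$. Also $\sum_ix_i\beta_i^2\le(t\Lambda)^{-1/2}\sum_ix_i\beta_i=n/\Lambda\le7/6$. So case (a) holds.

Assume (B). The bounds on $t$, $\Lambda$, $x_i$ and $\theta_i$ keep $\sqrt n\,\beta_i$ between positive constants that depend only on $\eta$. Moreover,
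\[
\sum_i\frac{\beta_i^2x_i}{1-x_i}=\frac1\Lambda\sum_i\frac{\theta_ig_i}{\sigma_i^2}=1+O(1/n).
\]
So case (b) holds.

Lemma~\ref{l:ratio} now supplies a design. Since $\widehat T_\theta=\sum_iA_iz_i$ and $T(y)=\sum_ix_iz_i$, the estimator is unbiased and has the risk in \eqref{e:risk}. Put $\alpha=n^{-1}\sum_ir_i/\sigma_i$, so that $r_i=\alpha\sigma_ix_i$. On $\Theta$ we have $\|z_i\|\le\alpha\sigma_i$. By \eqref{e:fixed}, the risk is at most
\[
\alpha^2\sum_ix_i(1-x_i)=\alpha^2\Psi(x)=F(\theta).
\]
Therefore $F_n\le M_{n,\infty}\le F(\theta)\le F_n$, which completes the proof.
\end{proof}

For real outcomes we need a prior on signs that reproduces the Gaussian bound with relative error $o(1/n)$. The next lemma provides one.

\begin{lemma}\label{l:signs}
Fix $L>0$ and $0<\tau<1$. Consider a sequence of problems with $k=1$ and $\sum_ir_i=n\to\infty$, and unbiased strategies with maximum risks $R=O(n)$. Let $e,b\in\R^N$ satisfy
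\[
\|e\|=1,\qquad e\cdot b=0,\qquad |e_i|,|b_i|\le L/\sqrt n,\qquad \sum_i|e_i|\le L\sqrt n .
\]
Put $\Delta_i=(1+2\tau)b_i^2-(1-\tau)e_i^2$ and $D=\diag\big((1+\Delta_i)^{-1/2}\big)$. Then there is a random vector $A$, supported on $S$ and with mean $r$, such that $Z=A-r$ satisfies
\[
R\ge\E_p\big[\|DZ\|^2-(e\cdot Z')^2+(b\cdot Z')^2\big]-o(1)
\]
both for $Z'=Z$ and for $Z'=DZ$. If the estimator is $\sum_{i\in S}y_i/r_i$, then $A=\one_S$.
\end{lemma}

\begin{proof}
Implied constants may depend on $L$, $\tau$ and the bound on $R/n$. They are uniform in the unit indices.

\emph{The prior.} Choose a smooth, compactly supported density $f$ with
\[
\int\zeta^2f(\zeta)\,d\zeta=1+2\tau,\qquad\int\frac{(f')^2}f<\frac1{1+\tau}.
\]
One obtains such an $f$ by smoothly truncating the square root of a normal density, then squaring and rescaling. Draw $\zeta\sim f$. Given $\zeta$, draw independent signs $\varepsilon_i$ with means $\zeta b_i$. Let $Y=e\cdot\varepsilon$ and $\gamma=1/\tau-1$. The prior is this law reweighted by a constant multiple of $\exp(-\gamma Y^2/2)$, with $y_i=r_i\varepsilon_i$. We write $\E$ for expectation under the prior.

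Before reweighting, and given $\zeta$, the variable $Y$ is centered and sub-Gaussian. It is asymptotically standard normal, uniformly in $\zeta$. After reweighting, $\zeta$ therefore has density $(1+o(1))f$ uniformly, and
\[
\E[\zeta Y]=o(1),\qquad\E Y^2=\tau+o(1),\qquad\E\exp(a|Y|)=O(1)\quad\text{for each fixed }a .
\]

\emph{Test functions.} Given all the other variables, $\varepsilon_i$ has probabilities proportional to $\exp(h_i\varepsilon_i)$, where
\[
h_i=h_i^0-\gamma e_i(Y-e_i\varepsilon_i),\qquad h_i^0=\operatorname{artanh}(\zeta b_i).
\]
Let $U_i=\tfrac12\varepsilon_i\big(1+\exp(-2h_i\varepsilon_i)\big)$. This is $\varepsilon_i$ divided by twice its conditional probability. For any function $G$, let $\partial_iG$ be half the difference between its values at $\varepsilon_i=1$ and $\varepsilon_i=-1$. Then
\begin{equation}\label{e:parts}
\E[GU_i]=\E[\partial_iG].
\end{equation}
Define $U_i^0$ in the same way from $h_i^0$, so that $U_i^0=\varepsilon_i/(1+\zeta b_i\varepsilon_i)$. The negative $\zeta$-derivative of the log prior density is $W=-f'(\zeta)/f(\zeta)-\sum_ib_iU_i^0$. It is orthogonal to every function of the signs alone. Set $U_0=W+\sum_ib_iU_i$.

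Define $A_i(s)=\E[\partial_i\delta_s(y_s)]$. This vanishes for $i\notin s$, and unbiasedness gives $\E_pA=r$. The last assertion of the lemma is immediate. By \eqref{e:parts}, the error $G_s=\delta_s(y_s)-T(y)$ satisfies
\begin{equation}\label{e:corr}
\E[G_sU_i]=Z_i(s),\qquad\E[G_sU_0]=b\cdot Z(s).
\end{equation}

\emph{Their second moments.} We have $\partial_iU_i=\cosh^2h_i$ and $\gamma^2\tau=\gamma-(1-\tau)$. Hence
\begin{equation}\label{e:g1}
\E U_i^2=1+\E h_i^2+O(n^{-2})=1+\Delta_i+\gamma e_i^2+o(1/n).
\end{equation}
For $i\ne j$, put $K=\gamma e_ie_j$. A direct calculation gives
\[
\partial_jU_i=\tfrac12\sinh(2K)\exp(-2h_i\varepsilon_i)\exp(-2K\varepsilon_i\varepsilon_j).
\]
The factor $\exp(-2h_i\varepsilon_i)$ is the likelihood ratio for reversing $\varepsilon_i$. Also $|\E\varepsilon_i\varepsilon_j|\le\E|\tanh h_i|=O(n^{-1/2})$. Thus
\begin{equation}\label{e:g2}
\E[U_iU_j]=\tfrac12\sinh(2K)\,\E\exp(2K\varepsilon_i\varepsilon_j)=\gamma e_ie_j+O(e_i^2e_j^2n^{-1/2}).
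\end{equation}
The errors in \eqref{e:g2} have absolute row sums $O(n^{-3/2})$.

Next, $\partial_iW=-b_i\cosh^2h_i^0$ and $\E|\cosh^2h_i-\cosh^2h_i^0|=O(|e_i|n^{-1/2})$. Using \eqref{e:g2} and $e\cdot b=0$, we get
\begin{equation}\label{e:g3}
\E[U_iU_0]=b_i\,\E\big[\cosh^2h_i-\cosh^2h_i^0\big]+\sum_{j\ne i}b_j\E[U_iU_j]=O(|e_i|/n).
\end{equation}
Finally, the mean value theorem gives $U_i-U_i^0=\gamma e_iY+O\big(|e_i|n^{-1/2}\exp(a|Y|)\big)$ for a constant $a$. Since $e\cdot b=0$ and $\sum_i|b_ie_i|\le L^2$, the sum $\sum_ib_i(U_i-U_i^0)$ tends to zero in $L^2$. Hence
\begin{equation}\label{e:g4}
\E U_0^2=\int(f')^2/f+o(1).
\end{equation}

\emph{The bound.} For $\xi\in\R^N$ and $\xi_0\in\R$, let $U=\xi_0U_0+\sum_i\xi_iU_i$. By \eqref{e:g3}, the cross term in $\E U^2$ is $O(|\xi_0|\|\xi\|/n)$, which is $O(n^{-1/2}\xi_0^2+n^{-3/2}\|\xi\|^2)$. Together with \eqref{e:g1}, \eqref{e:g2} and \eqref{e:g4}, this shows that for large $n$,
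\[
\E U^2\le\big(1+o(1/n)\big)\,\xi^\top(D^{-2}+\gamma ee^\top)\xi+\frac{\xi_0^2}{1+\tau}.
\]
Insert this and \eqref{e:corr} into $\E G_s^2\ge2\E[G_sU]-\E U^2$. Optimizing over $\xi$ and $\xi_0$ for each $s$, and averaging over $s$, yields
\[
R\ge\big(1-o(1/n)\big)\,\E_p\big[Z^\top(D^{-2}+\gamma ee^\top)^{-1}Z\big]+(1+\tau)\,\E_p(b\cdot Z)^2 .
\]
In particular $\E_p\|Z\|^2=O(n)$. The Sherman--Morrison formula now gives
\[
R\ge\E_p\big[\|DZ\|^2-(1-\tau+o(1))(e\cdot D^2Z)^2+(1+\tau)(b\cdot Z)^2\big]-o(1).
\]
Replacing $D^2Z$ or $Z$ by $Z'$ changes each of the two linear forms by $O(n^{-3/2})\sum_i|Z_i|$. Since $Z_i=-r_i$ outside $S$, we have $\sum_i|Z_i|\le\sqrt n\|Z\|+n$. So these changes have mean square $O(1/n)$. The margin $\tau$ in the two coefficients absorbs the resulting cross terms, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Rescale so that $c=1$. Then $r_i=\pi_i^*$ and $V_n=d\ge\eta n$. If $\max_i|\Delta_i|=O(1/n)$ and $D=\diag((1+\Delta_i)^{-1/2})$, a Taylor expansion gives
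\begin{equation}\label{e:expand}
\Psi(Dr)=d-\sum_iv_i\Delta_i+O(1/n).
\end{equation}

Let $(\theta,t)$ be the solution constructed under (B). Since $\sigma_i^2=1+O(1/n)$, equation \eqref{e:fixed} implies
\[
v_ig_i=t\theta_i\big(1+O(1/n)\big),\qquad\theta_i=\frac{v_i}{v_i+t}\big(1+O(1/n)\big).
\]
Thus $\sum_iv_i/(v_i+t)=n+O(1)$. As a function of $t$, this sum has derivative at most $-d/6$ on $(0,2]$, an interval that contains both $t$ and $t_0$. Hence $t=t_0+O(1/n)$. By \eqref{e:expand},
\begin{equation}\label{e:Fn}
F_n=d-\sum_iv_i(\sigma_i^2-1)+O(1/n)=d+\frac dn-\frac1\Lambda\sum_iv_ig_i^2+O(1/n)=d+\kappa+O(1/n).
\end{equation}

Since $M_{n,1}\le M_{n,k}\le F_n$, it remains to prove that $M_{n,1}\ge F_n-o(1)$ along every sequence of problems. Passing to a subsequence, we may assume that $\|\theta\|^2/n$ converges. If the limit is zero, then $\kappa=O(\|\theta\|^2/n)\to0$, and the bound $M_{n,1}\ge V_n$ suffices.

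Otherwise the vectors in \eqref{e:eb} satisfy the hypotheses of Lemma~\ref{l:signs} for some $L$. We need only consider strategies with $R\le F_n+1$. Take $Z'=DZ$. The vector $DA$ is supported on $S$ and has mean $Dr$. So \eqref{e:sigma} and \eqref{e:key} give
\[
R\ge\E_p\big[(DZ)^\top\Sigma_\theta(DZ)\big]-o(1)\ge\Psi(Dr)-o(1).
\]
By \eqref{e:sigma}, $\Delta_i=\sigma_i^2-1+\tau(2b_i^2+e_i^2)$. Comparing \eqref{e:expand} with \eqref{e:Fn}, we obtain $R\ge F_n-3L^2\tau-o(1)$. As $\tau$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
In this proof, put
\[
g_i=w_i+\lambda,\qquad x_i=w_i/g_i,\qquad z_i=y_i/x_i .
\]
The ratio $x_i/w_i$ decreases in $w_i$ and has $w$-weighted mean $n$. Hence $\max_ix_i\le n\max_iw_i\le1/8$. We have $T(y)=x\cdot z$ and $H(y)=z^\top Pz$, where
\[
P=\diag\big(x_i(1-x_i)/\lambda\big)-xx^\top .
\]
Also $x\cdot g=1$ and $Pg=0$.

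For the upper bound, let $Q=xx^\top+\rho_nP$. Then
\[
\sum_jQ_{ij}-nQ_{ii}=x_i(1-x_i)\Big(n(1-\rho_n)-\frac{(n-1)\rho_n}\lambda\Big)=0 .
\]
The off-diagonal entries $(1-\rho_n)x_ix_j$ are realizable by Lemma~\ref{l:realize}(a) with $\beta=0$. Lemma~\ref{l:ratio} gives a design under which $A\cdot z$ is unbiased with variance $\rho_nH(y)$. This is the estimator in the statement.

For the lower bound, suppose that $\xi\cdot g=0$. Then $\one\cdot\xi=-w\cdot\xi/\lambda$, and so
\[
(\one\cdot\xi)^2\le\|\xi\|^2\sum_i\frac{x_i^2}{(1-x_i)^2}\le\frac{8n}{49}\|\xi\|^2 .
\]
Thus $B$ is positive definite on $g^\perp$, and $\Sigma=B+Lgg^\top$ is positive definite for large $L$. Let $z\sim N(0,\Sigma)$. By Lemma~\ref{l:gauss} with $k=1$, every unbiased strategy has Bayes risk at least $\Psi(x)=\sum_ix_i(1-x_i)$. On the other hand,
\[
\E H(y)=\operatorname{tr}(PB)=\Big(\frac{1-1/n}\lambda+1\Big)\Psi(x)=\frac{\Psi(x)}{\rho_n}.
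\]
A risk bound of the form $\rho H(y)$ therefore forces $\rho\ge\rho_n$.
\end{proof}

It remains to prove the two propositions.

\begin{proof}[Proof of Proposition~\ref{p:unique}]
Use the notation from the proof of Theorem~\ref{thm:exact}. Put $A_i=x_i\omega_i(S)$ for $i\in S$, and $A_i=0$ otherwise. Unbiasedness gives $\E_pA=x$. Let $C'$ be the covariance of $A$.

Choose vectors $z_i$ with Gram matrix $\alpha^2\Sigma_\theta$, and set $y_i=x_iz_i$. Then $\|y_i\|=r_i$, and the risk at $y$ is
\[
\alpha^2\operatorname{tr}(C'\Sigma_\theta)=F_n+\alpha^2\,\E_p[A^\top BA]+\alpha^2\Var(g\cdot A)/\Lambda .
\]
The last two terms are nonnegative, so both vanish. The first forces $A$ to be a multiple of $\one_S$, and the second forces $g\cdot A=g\cdot x$. Hence the estimator is $\widehat T_\theta$, and $C'g=0$.

This $y$ maximizes the risk over a product of spheres. So $\sum_jC'_{ij}z_j=u_iz_i$ for some numbers $u_i$, and $(\diag(u_i)-C')\Sigma_\theta=0$. The kernel of $\Sigma_\theta$ is spanned by $\theta$, so $\diag(u_i)-C'$ is a multiple of $\theta\theta^\top$. Together with $C'g=0$, this makes $C'$ a multiple of $C$. Both strategies have risk $F_n>0$ at $y$, and hence $C'=C$.

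Suppose now that the weights $\omega_i$ do not depend on the sample. Since $Q_{ij}>0$, any two units appear together with positive probability, and so all the $x_i\omega_i$ are equal. Therefore
\[
0=\Var(\one\cdot A)=t\Big(\sum_i\frac{\theta_i}{g_i}-\frac{n^2}\Lambda\Big).
\]
This is the equality case of Cauchy--Schwarz, so all the $\theta_i$ are equal. Under (A) we have $x_i\le1/7$, and \eqref{e:fixed} then makes the $x_i$ equal. So the radii are equal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ht}]
Take $c=1$, and pass to a subsequence along which $\|v\|^2/n$ converges. If the limit is zero, then $\bar v\to0$ and the lower bound $V_n$ suffices. Otherwise we may assume that $R\le d+1$, and we apply Lemma~\ref{l:signs} with
\[
e=v/\|v\|,\qquad b=e-(\|v\|/d)\one,\qquad Z'=Z=\one_S-r .
\]
The fixed sample size gives $\one\cdot Z=0$, so $b\cdot Z=e\cdot Z$. Since $\E_pZ_i^2=v_i$,
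\[
R\ge\sum_i\frac{v_i}{1+\Delta_i}-o(1)\ge d+\sum_iv_i(e_i^2-b_i^2)-3L^2\tau-o(1).
\]
Here $e_i^2-b_i^2=2v_i/d-\|v\|^2/d^2$, so the last sum equals $\bar v$. Letting $\tau\to0$ proves the bound.

Finally, Jensen's inequality with weights $v_i/d$ gives $n=\sum_iv_i/(v_i+t_0)\ge d/(\bar v+t_0)$. The inequality is strict unless the $v_i$ are all equal. Rearranging gives the comparison of $\bar v$ with $\kappa$.
\end{proof}

\end{document}
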